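# Constraint-coupled convex optimization over time-varying networks without diminishing step-sizes

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider convex programs in which agents with local costs and constraints are tied by a coupling constraint. Neither smoothness nor strict convexity is assumed. The agents communicate by doubly stochastic averaging over a time-varying directed network with a finite mixing constant $\tau$. We ask whether diminishing step-sizes are needed in this setting. We prove an impossibility theorem for linear time-invariant schemes with one local proximal step per iteration. If such a scheme converges, with stable disagreement dynamics, on all fixed two-agent networks with a sufficiently small positive weight, then arbitrarily small and infrequent changes of that weight make it fail on a linear program. We also construct a scheme that escapes this obstruction by using a constant gain of order $1/\tau$. Given a saddle point and a local coercivity condition, its multipliers converge to an optimal one and its primal iterates approach the optimal set without averaging. Cost error and constraint violation are $O(\sqrt{\tau/k})$ for the last iterate and $O(\tau/k)$ for the average, and convergence is geometric for linear and convex quadratic programs. A nonlinear variant needs no knowledge of the network, changes its gain finitely many times, and retains convergence and an $O(1/k)$ rate for the average.

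## I. INTRODUCTION

Resource sharing in power, communication and transportation systems often leads to programs in which each agent has its own decision vector, cost and constraint set, and the agents interact through a constraint on the sum of their contributions. The multiplier of this constraint acts as a price, so agents can coordinate by exchanging price estimates.

Falsone, Margellos, Garatti and Prandini [1], [2] showed that this is possible for general convex programs over time-varying networks. Their algorithm uses a square-summable step-size and recovers a primal solution by averaging the local minimizers. On *fixed* networks, neither device is needed. Tracking-ADMM [3], its extension to inequality constraints [4], and P-EXTRA [5] applied to the dual converge for any constant penalty parameter, without knowledge of how well the network is connected.

For time-varying networks, the results known to us need further conditions or a schedule. Constant step-sizes are available under smoothness or strong convexity [6], [7], [8]. Other methods exploit a fixed underlying graph, through random activations [9] or links that never fail [10]. The method of [11] covers general convex programs, but its number of consensus rounds per iteration grows without bound. The nonsmooth consensus method of [12] is tuned to a target accuracy. Closest in design to our algorithm is [13], which combines operator splitting with dynamic average consensus and uses a diminishing relaxation parameter.

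This leaves two questions. Do the fixed-network methods lack only a proof for time-varying networks? If not, can any method with constant parameters and one averaging step per iteration succeed? Our contributions are as follows.

1) We answer the first question negatively for a whole class of methods, namely linear time-invariant schemes with arbitrary finite memory and one local proximal step per iteration. Any such scheme that is valid on fixed networks, in the sense of Definition 2, fails on some time-varying network of two agents that are always connected. The class contains Tracking-ADMM and P-EXTRA.

2) We answer the second question positively when an upper bound on the mixing constant $\tau$ is known. Under assumptions weaker than those of [1], we prove convergence without primal averaging, explicit rates, and geometric convergence for linear and convex quadratic programs. The admissible gain of our algorithm is of order $1/\tau$, and this order is sharp.

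3) We remove the need to know $\tau$ by a nonlinear tuning rule whose gain does not vanish. Convergence and the $O(1/k)$ rate of the average are retained.

Several ingredients are classical. Our algorithm emulates Douglas–Rachford splitting in Spingarn's form [14] and uses dynamic average consensus [15]. Its analysis uses residual monotonicity [16] and a virtual iterate [17]. Describing distributed algorithms as linear systems follows [18], and the instability mechanism is parametric resonance [19]. The new elements are a proof that validity on fixed networks forces this resonance, and a construction that eliminates it.

Section II presents the algorithm, the assumptions, the results and their proofs. Section III gives an example, and Section IV concludes the paper.

## II. DISTRIBUTED OPTIMIZATION WITH CONSTANT PARAMETERS

### A. Problem statement and proposed solution

Let $\Lambda=\mathbb R_+^{p'}\times\mathbb R^{p-p'}$, let $\Lambda^\circ$ be its polar cone, and let $[\cdot]_\Lambda$ be the projection on $\Lambda$. A network of $m\ge2$ agents seeks to solve

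$$
\mathcal P:\quad \min_{\{x_i\in X_i\}_{i=1}^m}\ \sum_{i=1}^m f_i(x_i)\qquad\text{subject to: }\ \sum_{i=1}^m g_i(x_i)\in\Lambda^\circ, \tag{1}
$$

where $X_i\subseteq\mathbb R^{n_i}$, $f_i:\mathbb R^{n_i}\to\mathbb R$ and $g_i:\mathbb R^{n_i}\to\mathbb R^p$ are known only to agent $i$. The first $p'$ coupling constraints are thus inequalities, and the others are equalities.

Write $L_i(x_i,\lambda)=f_i(x_i)+\lambda^\top g_i(x_i)$, $\bar f(x)=\frac1m\sum_i f_i(x_i)$ and $\bar g(x)=\frac1m\sum_i g_i(x_i)$. The violation of the coupling constraint is $\|[\bar g(x)]_\Lambda\|=\operatorname{dist}(\bar g(x),\Lambda^\circ)$.

At iteration $k$, agent $i$ gives weight $a^i_j(k)$ to the message of agent $j$, and this weight is zero if no message is received. Let $W(k)$ be the matrix with $(i,j)$ entry $a^i_j(k)$. The proposed method has a penalty $c>0$ and a gain $\gamma\in(0,1)$.

---

**Algorithm 1** Distributed algorithm with constant gain

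1: **Initialization:** $v_i(0)=y_i(0)=z_i(0)=\theta_i(0)=0\in\mathbb R^p$.

2: **For** $k=0,1,\dots$, each agent $i$ computes

3: $x_i(k)\in\arg\min_{x_i\in X_i}\ f_i(x_i)+\frac1{2c}\|[v_i(k)+cg_i(x_i)]_\Lambda\|^2$

4: $\lambda_i(k)=[v_i(k)+cg_i(x_i(k))]_\Lambda$

5: $s_i(k)=\gamma\lambda_i(k)+z_i(k)$

6: $z_i(k+1)=z_i(k)+\sum_j a^i_j(k)\,(s_j(k)-s_i(k))$

7: $\theta_i(k+1)=\sum_j a^i_j(k)\,\theta_j(k)+s_i(k)$

8: $y_i(k+1)=y_i(k)+z_i(k)+\sum_j a^i_j(k)\,(\theta_j(k)-\theta_i(k))$

9: $v_i(k+1)=v_i(k)+\gamma\,(\lambda_i(k)+y_i(k)-v_i(k))+2z_i(k)$

---

Steps 3 and 4 are the augmented Lagrangian form [20] of the proximal max–min step discussed in [1]. They require one convex minimization. Each agent transmits only $s_i$ and $\theta_i$, which are linear combinations of multiplier estimates.

The vector $s_i/\gamma$ tracks the average multiplier, and $\theta_i$ tracks the running sum of the average of the $s_j$. Step 8 uses $\theta$ to cancel the accumulated tracking error. The vector $\theta_i$ may grow linearly with $k$, but only the differences $\theta_j-\theta_i$ affect the other variables.

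### B. Structural and communication assumptions

On stacked vectors in $(\mathbb R^p)^m$ we use the inner product $\langle v,v'\rangle=\frac1m\sum_i v_i^\top v_i'$. A vector in $\mathbb R^p$ is identified with the stack of its $m$ copies. The projection $\Pi$ replaces every block by the average block, and $v_\perp=v-\Pi v$. Weight matrices act blockwise.

**Assumption 1.** [Convexity] Each $X_i$ is nonempty, closed and convex. The function $f_i$ and the first $p'$ components of $g_i$ are convex, and the other components are affine.

**Assumption 2.** [Local coercivity] For all $i$ and $t$, the set $\{x_i\in X_i: f_i(x_i)\le t,\ \|[g_i(x_i)]_\Lambda\|\le t\}$ is bounded.

**Assumption 3.** [Saddle point] There exist $x^\star$ and $\lambda^\star\in\Lambda$ such that each $x_i^\star$ minimizes $L_i(\cdot,\lambda^\star)$ over $X_i$, $\bar g(x^\star)\in\Lambda^\circ$, and $\lambda^{\star\top}\bar g(x^\star)=0$.

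Compactness of the $X_i$ and Slater's condition, as in [1], imply Assumptions 2 and 3. Let $X^\star$ be the optimal set of $\mathcal P$, and put

$$
\bar f^\star=\bar f(x^\star),\qquad u_i^\star=g_i(x_i^\star)-\bar g(x^\star),\qquad D^2=\|\lambda^\star\|^2+c^2\|u^\star\|^2 .
$$

**Assumption 4.** [Mixing] Each $W(k)$ is doubly stochastic, and

$$
\tau=\sup_{k\ge0}\ \sup_{\Pi e=0,\ \|e\|=1}V_k(e)<\infty,\qquad V_k(e)=\sum_{n=0}^\infty\|W(k+n-1)\cdots W(k)e\|^2 . \tag{2}
$$

The term $n=0$ is $\|e\|^2$, so $\tau\ge1$.

Suppose, as in [1], that the weights are doubly stochastic, that diagonal and nonzero weights are at least $\eta>0$, and that any $T$ consecutive graphs have a strongly connected union. Then $T$ steps multiply the squared norm of a zero-average vector by at most $1-\eta/(2m^2)$ [21]. Hence Assumption 4 holds with $\tau\le2m^2T/\eta$.

### C. Statement of the main results

Let $\hat x(k)=\frac1k\sum_{r<k}x(r)$ for $k\ge1$.

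**Theorem 1.** [Optimality with a constant gain] Under Assumptions 1–4, let $c>0$ and $0<\gamma\le1/(10\tau)$. Then all $\lambda_i(k)$ converge to the same optimal multiplier, and $\operatorname{dist}(x(k),X^\star)\to0$. Moreover,

$$
|\bar f(x(k))-\bar f^\star|\le\frac{20D^2}{c\sqrt{\gamma(k+1)}},\qquad \|[\bar g(x(k))]_\Lambda\|\le\frac{4D}{c\sqrt{\gamma(k+1)}}, \tag{3}
$$

$$
|\bar f(\hat x(k))-\bar f^\star|\le\frac{4D^2}{c\gamma k},\qquad \|[\bar g(\hat x(k))]_\Lambda\|\le\frac{4D}{c\gamma k}. \tag{4}
$$

**Theorem 2.** [Geometric convergence] In the setting of Theorem 1, let each $f_i$ be linear or convex quadratic, each $g_i$ affine, and each $X_i$ polyhedral. Let $\lambda^\infty$ be the limit multiplier. There are $C>0$ and $\rho\in(0,1)$, depending only on $\mathcal P$ and $c$, such that

$$
\|\lambda(k)-\lambda^\infty\|+\operatorname{dist}(x(k),X^\star)\le C(1-\rho\gamma)^k .
$$

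The gain in these theorems depends on the network. We next identify a class of methods in which some such dependence is unavoidable.

**Definition 1.** [Linear scheme] A *linear scheme* consists of a penalty $c>0$ and real matrix polynomials $F$, $B$, $H$ in one variable, of sizes $d\times d$, $d\times1$ and $1\times d$. Its state consists of stacked vectors $\xi^1,\dots,\xi^d$, initially zero. At iteration $k$,

$$
v(k)=\sum_{j=1}^dH_j(W(k))\,\xi^j(k),\qquad 
\xi^l(k+1)=\sum_{j=1}^dF_{lj}(W(k))\,\xi^j(k)+B_l(W(k))\,u(k), \tag{5}
$$

where $x(k)$ and $\lambda(k)$ are given by steps 3–4 of Algorithm 1, and $u(k)=(\lambda(k)-v(k))/c$.

The memory $d$ and the number of exchanges per iteration are arbitrary. Algorithm 1 is a linear scheme.

We test such schemes on two agents with mutual weight $a^1_2=a^2_1=w\in(0,\frac12]$ and self-weight $1-w$. For $\alpha>0$ and $q,b\in\mathbb R$, the *test program* has $X_i=\mathbb R$, two equality coupling constraints, and

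$$
f_i(x_i)=qx_i,\qquad g_1(x_1)=(\alpha x_1,\ x_1+b),\qquad g_2(x_2)=(\alpha x_2,\ -x_2-b). \tag{6}
$$

Its unique solution is $x^\star=0$, with multiplier $\lambda^\star=(-q/\alpha,0)$.

**Definition 2.** [Validity on fixed networks] A linear scheme is *valid on fixed networks* if there is $\bar w\in(0,\frac12]$ such that, for every constant $w\in(0,\bar w]$:

- (a) $x(k)\to x^\star$ and $\lambda_i(k)\to\lambda^\star$ on every test program;
- (b) $F(1-2w)$ is Schur stable.

Condition (b) says that, for a given input $u$, a perturbation of the difference between the two agents' states dies out. Section III verifies Definition 2 for Tracking-ADMM and P-EXTRA.

**Theorem 3.** [Impossibility] Let a linear scheme be valid on fixed networks. Let $I\subset(0,\bar w]$ be any interval of positive length, and let $L$ be any positive integer. There are a test program and weights $w(k)\in I$, with successive changes at least $L$ iterations apart, for which $x(k)$ is bounded and does not converge to $x^\star$. The same happens when $X_1$ and $X_2$ are sufficiently large compact intervals.

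With compact intervals, this program and network satisfy all the structural and communication assumptions of [1], with $T=1$. The proof also gives the following bound for Algorithm 1.

**Proposition 1.** [Sharp order of the gain] On a fixed two-agent network with $w\in(0,\frac12]$, Algorithm 1 fails to converge to $x^\star$ on some test program whenever $\gamma>8/\tau$.

Finally, a nonlinear rule can find a suitable gain. Agent $i$ keeps an integer level $\ell_i(k)$, with $\ell_i(0)=2$, and uses $1/\ell_i(k)$ in place of $\gamma$ in steps 5 and 9. With two scalar registers it maintains

$$
h_i(k)=\max_{r\le k}\big(\|v_i(r)\|^2+\|y_i(r)\|^2+\|z_i(r)\|^2\big)+\sum_{r<k}\|v_i(r+1)-v_i(r)\|^2 . \tag{7}
$$

It transmits its level with its other messages. It sets $\ell_i(k+1)$ to the smallest integer $\ell$ that is at least its own level and all levels just received, and that satisfies $2^{\ell^2}\ge h_i(k+1)$. The rule uses neither an iteration counter nor a network parameter.

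**Theorem 4.** [Optimality without network knowledge] Under Assumptions 1–4, for every $c>0$, the levels become equal and constant after finitely many iterations. All $\lambda_i(k)$ converge to the same optimal multiplier, and $\operatorname{dist}(x(k),X^\star)\to0$. The cost error and constraint violation of $\hat x(k)$ are $O(1/k)$, with constants depending on the program, on $c$ and on the network.

### D. Proofs of Theorems 1 and 2

Call $(x_i,\lambda_i,u_i)$ *consistent* if $\lambda_i\in\Lambda$, $x_i$ minimizes $L_i(\cdot,\lambda_i)$ over $X_i$, $g_i(x_i)-u_i\in\Lambda^\circ$, and $\lambda_i^\top(g_i(x_i)-u_i)=0$. In particular, $(x_i^\star,\lambda^\star,u_i^\star)$ is consistent. Any two consistent triples satisfy

$$
f_i(x_i)+\lambda_i^\top u_i=L_i(x_i,\lambda_i)\le L_i(x_i',\lambda_i)\le f_i(x_i')+\lambda_i^\top u_i'. \tag{8}
$$

Exchanging the triples and adding gives $(\lambda_i-\lambda_i')^\top(u_i-u_i')\le0$.

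**Lemma 1.** [Local step] Step 3 has minimizers, and they stay bounded when $v_i$ stays bounded. With $u_i=(\lambda_i-v_i)/c$, steps 3–4 produce a consistent triple. They define a nonexpansive map $J_i:v_i\mapsto\lambda_i$, and $J_i(\lambda_i-cu_i)=\lambda_i$ for every consistent triple.

*Proof.* On $X_i$ we have

$$
f_i\ge L_i(x_i^\star,\lambda^\star)-\|\lambda^\star\|\,\|[g_i]_\Lambda\|,\qquad \|[v_i+cg_i]_\Lambda\|\ge c\|[g_i]_\Lambda\|-\|v_i\|.
$$

Consider the points where the objective of step 3 is at most its value at $x_i^\star$. On this set $\|[g_i]_\Lambda\|$ and $f_i$ are bounded above, uniformly for bounded $v_i$. Assumption 2 gives the first claim.

The function $\psi(g)=\frac1{2c}\|[v_i+cg]_\Lambda\|^2$ has gradient $[v_i+cg]_\Lambda$ and is nondecreasing in its first $p'$ arguments. For a minimizer $x_i$, any $x_i'\in X_i$ and $t\in(0,1)$, convexity gives

$$
0\le t\,(f_i(x_i')-f_i(x_i))+\psi\big(g_i(x_i)+t(g_i(x_i')-g_i(x_i))\big)-\psi(g_i(x_i)).
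$$

Dividing by $t$ and letting $t\downarrow0$ shows that $x_i$ minimizes $L_i(\cdot,\lambda_i)$. The other consistency conditions are the properties of projection on a cone.

For two consistent triples, with $v_i=\lambda_i-cu_i$ and $v_i'=\lambda_i'-cu_i'$, the inequality after (8) reads $\|\lambda_i-\lambda_i'\|^2\le(\lambda_i-\lambda_i')^\top(v_i-v_i')$. This proves the claims about $J_i$. ∎

For a stacked vector $v$, with $\lambda=J(v)$ and $u=(\lambda-v)/c$, define the Douglas–Rachford residual

$$
R(v)=c\,\Pi u-\lambda_\perp,\qquad\text{so that}\qquad v+R(v)=\Pi\lambda-cu_\perp . \tag{9}
$$

For the differences between any two points, orthogonality gives

$$
\langle\Delta R,\Delta v\rangle+\|\Delta R\|^2=c\langle\Delta u,\Delta\lambda\rangle\le0 . \tag{10}
$$

In particular, $R$ is nonexpansive. Its zero set $Z$ contains $v^\star=\lambda^\star-cu^\star$, which has norm $D$. Conversely, consistent triples with $\Pi u=0$ and $\lambda_\perp=0$ form a saddle point.

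By consistency, (8) and (9), the local minimizers at $v$ satisfy

$$
\|[\bar g(x)]_\Lambda\|\le\|\Pi u\|\le\frac{\|R\|}{c},\qquad 
\bar f(x)-\bar f^\star\le\langle\lambda,u^\star-u\rangle=-\frac1c\langle R,\,v+R+cu^\star\rangle . \tag{11}
$$

Assumption 3 gives, for every $x\in\prod_iX_i$, the lower bound

$$
\bar f(x)-\bar f^\star\ge-\|\lambda^\star\|\,\|[\bar g(x)]_\Lambda\| . \tag{12}
$$

We now rewrite the algorithm, dropping the argument $k$ and marking time $k+1$ by a superscript $+$. Double stochasticity gives $\Pi z=\Pi y=0$ at all times, even if the agents use different gains. For a common constant gain, define

$$
e=\lambda_\perp+z/\gamma,\qquad \tilde v=\Pi v+y-\theta_\perp,\qquad \varepsilon=v-\tilde v .
$$

Then $s_\perp=\gamma e$, and steps 7–9 give

$$
\Pi(v^+-v)=\gamma c\,\Pi u,\qquad (y-\theta_\perp)^+=y-\theta_\perp-\gamma\lambda_\perp,\qquad v_\perp^+-v_\perp=\gamma(-\lambda_\perp+2e+\theta_\perp-\varepsilon).
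$$

Together with step 6, these identities yield

$$
\begin{aligned}
\tilde v^+&=\tilde v+\gamma R, & \varepsilon^+&=(1-\gamma)\varepsilon+\gamma(2e+\theta_\perp),\\
e^+&=We+(\lambda^+-\lambda)_\perp,\qquad & \theta_\perp^+&=W\theta_\perp+\gamma e,
\end{aligned} \tag{13}
$$

where $R=R(v)$. The proof rests on two features of (13). The virtual iterate $\tilde v$ moves by exactly $\gamma R$ on every network, and the errors are driven only by *changes* of $R$.

Expanding the square and using $2|\langle R,\varepsilon\rangle|\le\|R\|^2+\|\varepsilon\|^2$, we obtain for any $v^\circ$

$$
\|\tilde v^+-v^\circ\|^2\le\|\tilde v-v^\circ\|^2+2\gamma\langle R,v+R-v^\circ\rangle-\gamma(1-\gamma)\|R\|^2+\gamma\|\varepsilon\|^2 . \tag{14}
$$

By (10), the inner product is nonpositive if $v^\circ\in Z$.

**Lemma 2.** [Convergence criterion] Suppose that, from some iteration on, all agents use the same constant $\gamma\in(0,1)$, and that $\sum_k\|\varepsilon(k)\|^2<\infty$. Then the $\lambda_i(k)$ converge to a common optimal multiplier, $\operatorname{dist}(x(k),X^\star)\to0$, and the cost error and violation of $\hat x(k)$ are $O(1/k)$.

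*Proof.* By (14), $\|\tilde v(k)-v^\circ\|$ converges for every $v^\circ\in Z$, and $\sum_k\|R(k)\|^2<\infty$. Since $\varepsilon(k)\to0$, the sequence $\tilde v(k)$ has a cluster point $v^\infty\in Z$. Taking $v^\circ=v^\infty$ shows that $v(k)\to v^\infty$, so $\lambda(k)\to J(v^\infty)$. The sequence $x(k)$ is bounded by Lemma 1, and its cluster points are optimal by (11).

Let the gain be constant from $k_0$ on. Summing (14) with $v^\circ=-cu^\star$, and using (11), gives

$$
2\gamma c\sum_{r=k_0}^{k-1}\big(\bar f(x(r))-\bar f^\star\big)\le\|\tilde v(k_0)+cu^\star\|^2+\gamma\sum_{r\ge k_0}\|\varepsilon(r)\|^2. \tag{15}
$$

Also, by (13),

$$
\gamma c\sum_{r=k_0}^{k-1}\Pi u(r)=\Pi\big(\tilde v(k)-\tilde v(k_0)\big). \tag{16}
$$

By convexity, $\bar f(\hat x(k))\le\frac1k\sum_{r<k}\bar f(x(r))$ and $\bar g(\hat x(k))-\frac1k\sum_{r<k}\Pi u(r)\in\Lambda^\circ$. The rates follow from (12), (15) and (16). ∎

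To control the errors, note that $V_{k+1}(W(k)e)=V_k(e)-\|e\|^2$. Young's inequality for the quadratic form $V_{k+1}$ gives, for zero-average $e$ and $e'$,

$$
\begin{aligned}
V_{k+1}(W(k)e+e')&\le\Big(1+\frac1{2\tau}\Big)\big(V_k(e)-\|e\|^2\big)+(1+2\tau)\tau\|e'\|^2\\
&\le V_k(e)-\tfrac12\|e\|^2+3\tau^2\|e'\|^2 .
\end{aligned} \tag{17}
$$

**Lemma 3.** [Lyapunov functions] Let $\gamma\le1/(10\tau)$ and $v^\circ\in Z$. Define

$$
\begin{aligned}
N&=\|\varepsilon\|^2+\|e\|^2+\|\theta_\perp\|^2,\\
U&=\|R\|^2+\|\varepsilon\|^2+16\gamma V_k(e)+8\gamma V_k(\theta_\perp),\\
S&=\|\tilde v-v^\circ\|^2+2U .
\end{aligned}
$$

From any state with $\Pi z=\Pi y=0$,

$$
U^+\le U-\gamma N,\qquad S^+\le S-\gamma\big(\tfrac12\|R\|^2+N\big)\le S-\tfrac\gamma2U . \tag{18}
$$

*Proof.* Put $E=2e+\theta_\perp-\varepsilon$ and $\Delta R=R^+-R$. Then $v^+-v=\gamma(R+E)$, so (10) gives

$$
\begin{aligned}
\|R^+\|^2-\|R\|^2&\le-\Big(\frac2\gamma-1\Big)\|\Delta R\|^2+2\|\Delta R\|\,\|E\|\\
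&\le-\frac3{4\gamma}\|\Delta R\|^2+\gamma(1-\gamma)\|E\|^2 .
\end{aligned}
$$

The second line uses Young's inequality and $2-\gamma-(1-\gamma)^{-1}\ge\frac34$ for $\gamma\le\frac1{10}$. By (13),

$$
\|\varepsilon^+\|^2=(1-\gamma)\|\varepsilon\|^2+\gamma\|2e+\theta_\perp\|^2-\gamma(1-\gamma)\|E\|^2 . \tag{19}
$$

The terms in $E$ cancel when these relations are added. Now use $\|2e+\theta_\perp\|^2\le6\|e\|^2+3\|\theta_\perp\|^2$ and $\|(\lambda^+-\lambda)_\perp\|\le\|\Delta R\|$, and apply (17) to $e$ and to $\theta_\perp$. This gives

$$
U^+-U\le-\frac{\frac34-48\gamma^2\tau^2}{\gamma}\|\Delta R\|^2-\gamma\|\varepsilon\|^2-\gamma(2-24\gamma^2\tau^2)\|e\|^2-\gamma\|\theta_\perp\|^2\le-\gamma N .
$$

Adding twice this inequality to (14) gives the first bound on $S^+$. The second follows from $U\le\|R\|^2+2N$. ∎

*Proof of Theorem 1.* By (18), $\gamma\sum_k\|\varepsilon(k)\|^2\le U(0)$, so Lemma 2 gives convergence.

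Take $v^\circ=v^\star$. Initially $\varepsilon=\theta_\perp=0$ and $\|e\|\le\|R\|\le D$. Hence $U(0)\le2.6D^2$ and $S(0)\le6.2D^2$. Since $U$ is nonincreasing and $\frac\gamma2\sum_kU(k)\le S(0)$,

$$
\|R(k)\|^2\le U(k)\le\frac{12.4D^2}{\gamma(k+1)} .
$$

Moreover, $\|v-v^\star\|\le\|\tilde v-v^\star\|+\|\varepsilon\|\le\sqrt{3S/2}\le4D$, so $\|v+cu^\star\|\le5D$. The cost bound in (11) is therefore at most $5D\|R\|/c$. With (12) and the violation bound in (11), this proves (3).

For $k_0=0$, the right-hand side of (15) is at most $D^2+U(0)\le3.6D^2$. That of (16) has norm at most $(\sqrt{6.2}+1)D\le4D$. This proves (4). ∎

*Proof of Theorem 2.* Let $\Gamma(r)$ be the set of pairs $(\lambda-cu,x)$ formed from consistent triples with $c\Pi u-\lambda_\perp=r$. By the optimality conditions of the local programs, the graph of $\Gamma$ is a finite union of polyhedra. Robinson's theorem [22] states that, for such a map, every point of $\Gamma(r)$ is within a constant times $\|r\|$ of $\Gamma(0)$ when $\|r\|$ is small enough.

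Here $\Gamma(0)\subseteq Z\times X^\star$, and the iterates $(v,x)$ lie in a bounded set depending only on $\mathcal P$ and $c$. Hence there is $\chi\ge1$, depending only on these data, such that along the iterates

$$
\operatorname{dist}(v,Z)+\operatorname{dist}(x,X^\star)\le\chi\|R\| .
$$

It follows that $S'=\operatorname{dist}(\tilde v,Z)^2+2U\le4\chi^2U$. Applying (18), with $v^\circ$ a point of $Z$ nearest to $\tilde v(k)$, gives $S'(k+1)\le(1-\gamma/(8\chi^2))S'(k)$.

Thus $\|R(k)\|$ and $\|\varepsilon(k)\|$ are at most $3D(1-\rho\gamma)^k$, with $\rho=1/(16\chi^2)$. The claim follows, since $\|\lambda(k)-\lambda^\infty\|\le\|v(k)-v^\infty\|\le\|\varepsilon(k)\|+\gamma\sum_{r\ge k}\|R(r)\|$. ∎

### E. Proofs of Theorem 3 and Proposition 1

We show that a valid scheme acts on the test programs with small $\alpha$ as a nearly undamped oscillator. Validity forces the frequency of this oscillator to depend on $w$. Suitably timed changes of $w$ then sustain the oscillation.

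Write $F_w,B_w,H_w$ for the values of $F,B,H$ at $1-2w$. By the symmetry of (6), the iterates have the form $x_1=x_2=x$, $\lambda_1=(\mu,\delta)$ and $\lambda_2=(\mu,-\delta)$. The first components of the two agents' states agree, and the second components are opposite. Calling them $\xi_0$ and $\pm\xi$, we obtain

$$
\begin{aligned}
\xi_0^+&=F_0\xi_0+\alpha B_0x, & \mu&=H_0\xi_0+c\alpha x,\\
\xi^+&=F_w\xi+B_w(x+b),\qquad & \delta&=H_w\xi+c(x+b),\\
0&=q+\alpha\mu+\delta .
\end{aligned} \tag{20}
$$

The last equation is the optimality condition of step 3. Define

$$
G_w(\zeta)=c+H_w(\zeta I-F_w)^{-1}B_w,\qquad Q_w=G_0/G_w .
$$

The first line of (20) is time-invariant and starts from zero. We may therefore replace $(F_0,B_0,H_0)$ by a minimal realization of $G_0$, and we do so.

**Lemma 4.** [Frequency bound] Fix $w>0$, and suppose that $x(k)\to0$ on every test program. Then, for every $\alpha>0$, the function $\alpha^2G_0+G_w$ has a pole at $1$ and no zero in $|\zeta|\ge1$. Moreover, the following limit exists and satisfies

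$$
0\le\kappa(w):=\lim_{\zeta\downarrow1}(\zeta-1)^2Q_w(\zeta)\le t^2Q_w(1+t)\qquad\text{for all }t>0. \tag{21}
$$

*Proof.* For $q=1$ and $b=0$, (20) gives

$$
\sum_{k\ge0}x(k)\zeta^{-k}=-\frac{\zeta}{(\zeta-1)(\alpha^2G_0+G_w)} .
$$

Since $x(k)\to0$, this rational function has no pole in $|\zeta|\ge1$. This proves the first claim.

Next, $Q_w$ takes no value in $(-\infty,0]\cup\{\infty\}$ on $|\zeta|>1$. This is clear if $Q_w$ is constant, because $Q_w(\infty)=1$. Otherwise $Q_w$ is an open map. If it took such a value, it would take a value $-1/\alpha^2$ at a nearby point where $G_0$ and $G_w$ are finite. That point would be a zero of $\alpha^2G_0+G_w$.

Consequently, $\phi(t)=\operatorname{Re}\sqrt{Q_w(1/t)}$ is positive and harmonic in the unit disk. By Harnack's inequality, $\phi(t)(1-t)/(1+t)$ is nonincreasing on $(0,1)$. Hence $Q_w(\zeta)(\zeta-1)^2/(\zeta+1)^2$ is positive and nondecreasing on $(1,\infty)$, which implies (21). ∎

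*Proof of Proposition 1.* Put $\sigma=2w$ and $t=\zeta-1$. On the disagreement mode, the transforms of steps 5–9 are

$$
s=\gamma\lambda+z,\quad tz=-\sigma s,\quad(t+\sigma)\theta=s,\quad ty=z-\sigma\theta,\quad (t+\gamma)cu=t\lambda-\gamma y-2z .
$$

Setting $\sigma=0$ gives the agreement mode. Elimination yields

$$
Q_w(1+t)=1+\frac{2\gamma\sigma}{t(t+\sigma)}+\frac{\gamma^2\sigma(2t+\sigma)}{t^2(t+\sigma)^2},\qquad \kappa(w)=\gamma^2 .
$$

If $x(k)\to0$ on all test programs, then (21) with $t=\gamma/2$ gives $\gamma^2\le\gamma^2/4+6\gamma\sigma$, that is, $\gamma\le8\sigma$. Since $\tau=1/(\sigma(2-\sigma))\le1/\sigma$, we obtain $\gamma\tau\le8$. ∎

For Algorithm 1, $\kappa$ does not depend on $w$. The next proof begins by showing that no valid scheme has this property.

*Proof of Theorem 3.*

*Step 1: $\kappa$ is not constant on any interval.* Let $w\in(0,\bar w]$. By condition (b), $G_w$ has no pole in $|\zeta|\ge1$. Lemma 4 then shows that $G_0$ has a pole at $1$. On a test program with $b=1$ we have $x\to0$, so $\delta\to G_w(1)$. Condition (a) forces $G_w(1)=0$.

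By (21), this pole and this zero are both simple. If $\rho_0$ is the residue of $G_0$ at $1$, then

$$
\kappa(w)=\rho_0/G_w'(1)>0,
$$

which is a rational function of $w$.

For all but finitely many $t>0$, we have $Q_w(1+t)\to1$ as $w\downarrow0$. Thus (21) gives $\kappa(w)\to0$ as $w\downarrow0$. A positive rational function with this limit is not constant on any interval.

Shrink $I$ to a compact interval of positive length on which all $F_w$ are strict contractions in one norm. This is possible by (b) and continuity. Choose $w_1,w_2\in I$ with $\kappa(w_1)>\kappa(w_2)$.

*Step 2: the closed loop.* Eliminating $x$ from (20) gives an affine recursion for $(\xi_0,\xi)$ with matrix

$$
M(\alpha,w)=\begin{bmatrix}F_0&0\\0&F_w\end{bmatrix}-\frac1{c(1+\alpha^2)}\begin{bmatrix}\alpha B_0\\B_w\end{bmatrix}\begin{bmatrix}\alpha H_0&H_w\end{bmatrix}.
$$

Its characteristic polynomial is

$$
\det(\zeta I-F_0)\,\det(\zeta I-F_w)\,\frac{\alpha^2G_0+G_w}{c(1+\alpha^2)} . \tag{22}
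$$

By minimality, $\det(\zeta I-F_0)G_0$ does not vanish at any eigenvalue of $F_0$. Lemma 4 and (b) therefore show that $M(\alpha,w)$ is Schur stable for every $\alpha>0$.

By continuity, the spectrum of $M(0,w)=\operatorname{diag}(F_0,\ F_w-B_wH_w/c)$ lies in the closed unit disk. By Step 1, each block has $1$ as a simple eigenvalue. Choose right and left eigenvectors of the first block with $H_0r_0=l_0^\top r_0=1$, so that $l_0^\top B_0=\rho_0$. For the second block take

$$
r_w=(I-F_w)^{-1}B_w,\qquad l_w^\top=-H_w(I-F_w)^{-1}/G_w'(1).
$$

They satisfy $H_wr_w=-c$, $l_w^\top B_w=c/G_w'(1)$ and $l_w^\top r_w=1$. In particular, (20) gives

$$
l_w^\top(\xi^+-\xi)=\delta/G_w'(1). \tag{23}
$$

*Step 3: the case $l_{w_2}^\top r_{w_1}\ne1$.* Take $(\alpha,q,b)=(1,0,1)$. For a constant weight $w$, the state tends to $(0,r_w)$ from any starting point.

Consider the transient under $w_2$ that starts from $(0,r_{w_1})$. Summing (23) shows that $\delta$ is not identically zero along it. Hence $x$ is nonzero at some step $j$, since $x\equiv0$ would give $\mu\equiv0$ and $\delta\equiv0$.

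Now alternate $w_1$ and $w_2$ over periods of length at least $L$, with lengths tending to infinity. By Schur stability, the state is bounded, and its values at the ends of the $w_1$-periods tend to $(0,r_{w_1})$. The values of $x$ at step $j$ of the $w_2$-periods then tend to a nonzero limit. This proves the claim in this case.

*Step 4: resonance when $l_{w_2}^\top r_{w_1}=1$.* Take $q=\alpha$ and $b=0$. The vector $Y=(\xi_0+r_0,\xi)$ satisfies

$$
Y(k+1)=M(\alpha,w(k))\,Y(k),\qquad Y(0)=(r_0,0).
$$

Increase $L$ to a prime such that no eigenvalue of $M(0,w_1)$ or $M(0,w_2)$, other than $1$, is an $L$-th root of unity. For $w\in\{w_1,w_2\}$ put

$$
A_w(\alpha)=\tfrac12\big(I+M(\alpha,w)^L\big),\qquad \mathsf R_w=\operatorname{diag}(r_0,r_w),\qquad \mathsf L_w=\operatorname{diag}(l_0,l_w).
$$

The matrix $A_w(0)$ has the semisimple eigenvalue $1$, with spectral projection $P=\mathsf R_w\mathsf L_w^\top$. Its other eigenvalues lie in the open unit disk.

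By the perturbation theory of semisimple eigenvalues [23, Ch. II, §2.3], the spectral projection $P(\alpha)$ for the eigenvalues near $1$ satisfies $P(\alpha)\to P$ and $(A_w(\alpha)-I)P(\alpha)/\alpha\to PA_w'(0)P$. Powers of the complementary part decay geometrically, uniformly for small $\alpha$. Hence, for $t>0$,

$$
A_w(\alpha)^{\lfloor t/\alpha\rfloor}\to\mathsf R_w\exp\big(t\,\mathsf L_w^\top A_w'(0)\mathsf R_w\big)\mathsf L_w^\top\qquad\text{as }\alpha\downarrow0.
$$

The identities of Step 2 give

$$
\mathsf L_w^\top A_w'(0)\mathsf R_w=\frac L2\,\Omega_w,\qquad 
\Omega_w=\begin{bmatrix}0&\rho_0\\-\kappa(w)/\rho_0&0\end{bmatrix},\qquad\Omega_w^2=-\kappa(w)I .
$$

At the quarter period $t_w=\pi/(L\sqrt{\kappa(w)})$, the exponential equals $\Omega_w/\sqrt{\kappa(w)}$. Define

$$
K(\alpha)=A_{w_2}(\alpha)^{\lfloor t_{w_2}/\alpha\rfloor}A_{w_1}(\alpha)^{\lfloor t_{w_1}/\alpha\rfloor}.
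$$

Since $\mathsf L_{w_2}^\top\mathsf R_{w_1}$ is the identity, the limit $K(0)$ of $K(\alpha)$ satisfies

$$
K(0)\,Y(0)=-\sqrt{\kappa(w_1)/\kappa(w_2)}\;Y(0).
$$

Choose a circle centered at the origin, of radius strictly between $1$ and $\sqrt{\kappa(w_1)/\kappa(w_2)}$, that avoids the spectrum of $K(0)$. The spectral projection for its exterior is continuous at $K(0)$, where it fixes $Y(0)$. For small $\alpha>0$, the vectors $K(\alpha)^nY(0)$ are therefore unbounded.

Fix such an $\alpha$. Each power of $K(\alpha)$ is a convex combination of products of the *blocks* $M(\alpha,w)^L$, $w\in I$. Hence the images of $Y(0)$ under products of blocks form an unbounded set.

*Step 5: a bounded, persistent oscillation.* Let $\mathcal V$ be the subspace of vectors whose images under all products of blocks form a bounded set. It is invariant under the blocks, and $Y(0)\notin\mathcal V$. Since $\mathcal V$ is finite-dimensional, there is $\beta\ge1$ bounding the norms of all products restricted to $\mathcal V$, as well as the norm of every single block. Scale the norm so that $\|Y(0)\|<1$. We alternate two operations.

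*Amplification.* Let $Y\notin\mathcal V$ with $\|Y\|<1$. Choose a product of blocks that takes $Y$ to norm greater than $\beta^2$. The last vector outside $\mathcal V$ along this product has norm at least $1$, and all earlier ones are outside $\mathcal V$. Stopping at the first vector of norm at least $1$ gives $Y'\notin\mathcal V$ with $1\le\|Y'\|\le\beta$.

*Damping.* Fix $n$ with $\|M(\alpha,w_1)^{Ln}\|<1/\beta$. Products of $n$ blocks with weights close to $w_1$ obey the same bound. Modulo $\mathcal V$, the image of $Y'$ under $n$ blocks is a polynomial in their $n$ weights. This polynomial is not identically zero, because $Y'\notin\mathcal V$. So some weights in $I$ close to $w_1$ take $Y'$ to a vector outside $\mathcal V$ of norm less than $1$.

The resulting sequence $Y(k)$ is bounded and does not tend to zero. In particular, $x(k)$ is bounded. Suppose $x(k)\to0$. Then $\xi(k)\to0$, since the $F_w$ are contractions in a common norm. The last equation of (20) gives $H_0(\xi_0(k)+r_0)\to0$, and observability gives $\xi_0(k)+r_0\to0$. Thus $Y(k)\to0$, a contradiction.

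In both cases $x(k)$ is bounded. Restricting $X_i$ to an interval that contains $0$ and all iterates in its interior changes neither the solution nor the unique local minimizers. ∎

### F. Proof of Theorem 4

Here $C$ denotes constants depending only on $\mathcal P$, $c$ and $\tau$. Put $h=\max_ih_i$, which is nondecreasing.

For zero-average $e$ we have $V_{k+1}(W(k)e)\le(1-1/\tau)V_k(e)$. Products of consecutive weight matrices thus tend to $\Pi$, uniformly in the starting time. In particular, for some $n_0$, all products of $n_0$ consecutive matrices have positive entries. Any level therefore reaches every agent within $n_0$ iterations.

By Lemma 1, $\|s(r)\|^2\le C(1+h(k))$ for $r\le k$, whatever the gains. Applying (17) to $\theta_\perp^+=W\theta_\perp+s_\perp$, and using $\|\theta_\perp\|^2\ge V_k(\theta_\perp)/\tau$, gives $\|\theta_\perp(k)\|^2\le C(1+h(k))$. The update equations then imply

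$$
1+h(k+1)\le C\,(1+h(k)). \tag{24}
$$

Suppose that $h$ is unbounded. For a large integer $\ell\ge10\tau$, let $k_0$ be the first time at which $h>2^{(\ell-1)^2}$, and put $k_1=k_0+n_0$. By (24),

$$
1+h(k_1)\le C\,2^{(\ell-1)^2}\le2^{\ell^2}.
$$

Hence all agents have level exactly $\ell$ at time $k_1$.

Consider the trajectory obtained by freezing the gain at $\gamma=1/\ell$ from $k_1$ on. With $v^\circ=v^\star$ we have $S(k_1)\le C\ell^2(1+h(k_1))$. Lemma 3 gives, for $k\ge k_1$,

$$
\|\tilde v(k)-v^\star\|^2\le S(k_1),\qquad\sum_{r\ge k_1}\big(\|R(r)\|^2+N(r)\big)\le2\ell S(k_1).
$$

The quantities in (7) are

$$
v=\tilde v+\varepsilon,\quad y=v_\perp+\theta_\perp-\varepsilon,\quad z=\gamma(e-\lambda_\perp),\quad v^+-v=\gamma(R+2e+\theta_\perp-\varepsilon).
$$

Along the frozen trajectory, therefore, $h\le C\ell^32^{(\ell-1)^2}\le2^{\ell^2}$ at all times, provided $\ell$ is large enough. No further increase is triggered, so the frozen trajectory is the actual one. This contradicts the unboundedness of $h$.

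Thus $h$ is bounded, and the levels become equal and constant. By (7) and Lemma 1, $\sum_k\|\lambda(k+1)-\lambda(k)\|^2<\infty$. Summing (17) along (13) shows that $e$, and then $\theta_\perp$, are square-summable. By (19), so is $\varepsilon$. Lemma 2 completes the proof. This last argument does not require the final gain to be below $1/(10\tau)$. ∎

## III. NUMERICAL EXAMPLE

We first check that Theorem 3 applies to two established methods. Put $\nu=1-2w$. Tracking-ADMM [3] is the linear scheme

$$
d(k)=Wd(k-1)+u(k)-u(k-1),\qquad\lambda(k)=W\lambda(k-1)+c\,d(k).
$$

Its matrix $F_w$ has eigenvalues $\nu,\nu,0$, and $G_w=c\zeta(\zeta-1)/(\zeta-\nu)^2$. The nonzero zeros of $\alpha^2G_0+G_w$ have squared modulus $(1+\alpha^2\nu^2)/(1+\alpha^2)<1$.

P-EXTRA [5], applied to the dual, is

$$
v(k+1)=v(k)+W\lambda(k)-\tfrac12(I+W)\lambda(k-1).
$$

Put $\pi_t(\zeta)=(\zeta-1)^2+t(\zeta-\frac12)$, whose roots have squared modulus $1-t/2$ for $t\in(0,1]$. Then $F_w$ has characteristic polynomial $\pi_{2w}$, and $G_w=c\zeta(\zeta-1)/\pi_{2w}$. The nonzero zeros of $\alpha^2G_0+G_w$ are the roots of $\pi_t$ for $t=2w\alpha^2/(1+\alpha^2)$.

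In both cases the closed loop is Schur stable by (22), and its fixed point $(-\frac q\alpha r_0,\ br_w)$ gives the optimal pair. Both schemes are therefore valid on fixed networks, with $\kappa(w)=4w^2$ and $\kappa(w)=w$, respectively.

With larger weight changes, a failure can be computed exactly by hand. Apply Tracking-ADMM, with any $c>0$, to (6) with $\alpha=1$, $b=0$ and $q=-2c$. Let $d$ be the second component of the first agent's tracker, and let $\omega=\delta/c$. The first iteration gives $(x,d,\omega)=(1,1,1)$, and afterwards

$$
x^+=\tfrac12\big(x+(1-\nu)\omega-\nu d\big),\qquad d^+=\nu d+x^+-x,\qquad\omega^+=\omega-x^+ .
$$

From then on, let the link have weight $\frac12$ for two iterations and be absent for six, periodically. One period acts as

$$
\begin{bmatrix}x\\\omega\end{bmatrix}\mapsto\begin{bmatrix}1/4&1/4\\-2&-3/2\end{bmatrix}\begin{bmatrix}x\\\omega\end{bmatrix}.
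$$

The eigenvalues are $(-5\pm\sqrt{17})/8$. Sampled once per period, $x$ takes the values $1,\ \frac12,\ -\frac34,\ \frac78,\ -1,\ \frac{73}{64},\dots$, and its modulus eventually grows by about $14\%$ per period.

This network satisfies Assumption 4 with $\tau=7$. By Theorem 2, Algorithm 1 with $\gamma=1/70$ converges geometrically on the same program.

## IV. CONCLUDING REMARKS

Under Assumptions 1–4, constraint-coupled convex programs can be solved over time-varying networks without diminishing step-sizes or primal averaging. Within the linear schemes with stable disagreement dynamics, however, no single choice of coefficients works on all networks. A bound on the mixing constant, or a nonlinear adjustment of the gain, removes this obstruction.

Three questions remain. Theorem 3 does not cover schemes with several different proximal steps per iteration. We have not proved the last-iterate rates of Theorems 1 and 2 for the self-tuned variant. It also remains to treat weights that are not doubly stochastic.

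## REFERENCES

[1] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, "Distributed constrained convex optimization and consensus via dual decomposition and proximal minimization," *IEEE Conference on Decision and Control*, 2016.

[2] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, "Dual decomposition for multi-agent distributed optimization with coupling constraints," *Automatica*, vol. 84, 2017.

[3] A. Falsone, I. Notarnicola, G. Notarstefano, and M. Prandini, "Tracking-ADMM for distributed constraint-coupled optimization," *Automatica*, vol. 117, 2020.

[4] A. Falsone and M. Prandini, "Augmented Lagrangian tracking for distributed optimization with equality and inequality coupling constraints," *Automatica*, vol. 157, 2023.

[5] W. Shi, Q. Ling, G. Wu, and W. Yin, "A proximal gradient algorithm for decentralized composite optimization," *IEEE Transactions on Signal Processing*, vol. 63, 2015.

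[6] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, vol. 27, 2017.

[7] X. Wu and J. Lu, "Fenchel dual gradient methods for distributed convex optimization over time-varying networks," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

[8] Y.-U. Kim and H.-S. Ahn, "Distributed optimization with coupled constraints over time-varying digraph," arXiv:2604.10422, 2026.

[9] P. Bianchi, W. Hachem, and F. Iutzeler, "A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization," *IEEE Transactions on Automatic Control*, vol. 61, 2016.

[10] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" arXiv:2301.11817, 2023.

[11] N. S. Aybat and E. Yazdandoost Hamedani, "A distributed ADMM-like method for resource sharing over time-varying networks," *SIAM Journal on Optimization*, vol. 29, 2019.

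[12] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," *Advances in Neural Information Processing Systems*, 2024.

[13] G. Belgioioso, A. Nedić, and S. Grammatico, "Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks," *IEEE Transactions on Automatic Control*, vol. 66, 2021.

[14] J. E. Spingarn, "Applications of the method of partial inverses to convex programming: Decomposition," *Mathematical Programming*, vol. 32, 1985.

[15] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[16] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.

[17] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM Journal on Optimization*, vol. 27, 2017.

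[18] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," *IEEE Transactions on Control of Network Systems*, vol. 7, 2020.

[19] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed. Springer, 1989.

[20] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," *Mathematics of Operations Research*, vol. 1, 1976.

[21] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, "On distributed averaging algorithms and quantization effects," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[22] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Study*, vol. 14, 1981.

[23] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
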